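# Uniform Convergence of Crystallographic Fourier Series: The Exact Threshold Over All Bases and Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier basis for a crystallographic group is an ordered orthonormal basis of invariant Laplace eigenfunctions. We determine how smooth a class of functions must be for its expansions to converge uniformly when basis and order are chosen as well as possible. For every group in every dimension, a suitable basis exists for the modulus of continuity $\omega$ if and only if $\omega(\delta)\log(1/\delta)\to0$. Necessity also holds on every closed Riemannian manifold. In particular, no orthonormal eigenbasis, in any order, is a Schauder basis of the continuous functions. The proof extends Olevskii's logarithmic bound on Lebesgue constants to orthonormal systems that are not uniformly bounded. This extension is sharp, and shows that every orthonormal Schauder basis of $\mathbf C[0,1]$ must match the square-root growth of the Franklin system. Sufficiency is proved by ordering frequencies according to their symmetries modulo powers of two.

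## 1 Introduction

Functions with the symmetry of a crystal can be expanded in invariant eigenfunctions of the Laplace operator. Adams and Orbanz [1, Theorem 7] show that every crystallographic group has an orthonormal basis of such functions. Their theorem ends with a stronger assertion: the basis can be chosen so that every continuous invariant function is a uniformly convergent series. The assertion reappears for an explicit basis in [17, Theorem 3.2].

For sines and cosines in their usual order, it fails by the classical example of du Bois-Reymond. The statement in [1], however, leaves two choices open. The eigenfunctions may be listed in any order, and the basis may be rotated within each eigenspace. Eigenspaces can have very large dimension, so the second choice is substantial. This paper determines exactly what the two choices can achieve. We first describe the results informally; earlier work is discussed in Section 6.

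### 1.1 A non-technical overview

**The threshold.** On the circle, a Fourier series converges uniformly if the oscillation of the function over distance $\delta$ is $o(1/\log(1/\delta))$. This is the Dini–Lipschitz condition. On an $n$-dimensional torus, summation over cubes calls for the $n$th power of the logarithm, and summation by increasing eigenvalue for about $(n-1)/2$ derivatives. Theorem 3 shows that, for the best basis and order, the threshold is the one-dimensional one. It depends on neither the dimension nor the group.

**Why no basis does better.** Olevskii proved that a uniformly bounded orthonormal system cannot represent all continuous functions. Eigenfunctions need not be uniformly bounded. We show that the obstruction is *overlap*: if a typical point is shared by about $q$ of the functions, some partial sum operator has norm at least a constant times $\log q$ (Theorem 6). Among the eigenfunctions of frequency at most $R$, every point is shared by at least a constant times $R$ of them, however the basis is chosen.

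**How to attain the threshold.** Corners in the set of retained frequencies cost additional logarithms. On a torus, one can avoid this cost by summing over long, thin boxes. Rotational symmetry forces several such boxes to cross, which creates new corners. We therefore represent the orbits of frequencies by congruence classes, rather than by a sector. Each class is a shifted lattice, and can be summed one direction at a time.

## 2 Preliminaries: Fourier bases

### 2.1 Spaces and bases

A **crystallographic group** $\mathbb G$ is a discrete group of isometries $\phi x=A_\phi x+b_\phi$ of $\mathbb R^n$ with compact quotient. It tiles $\mathbb R^n$ with a convex polytope $\Pi$. By Bieberbach's theorem, its shifts form a lattice, and the matrices $A_\phi$ form a finite group. The **frequency lattice** is
$$\mathcal L:=\{k\in\mathbb R^n\mid k\cdot b\in2\pi\mathbb Z\text{ for all shifts }b\text{ in }\mathbb G\}.$$
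It is preserved by the finite group $\mathbb P:=\{\pm A_\phi\mid\phi\in\mathbb G\}$.

Throughout, $n\ge1$, and $X$ is one of the following:

- an orbit space $\mathbb R^n/\mathbb G$, with the quotient metric;
- a closed, connected, smooth Riemannian $n$-manifold.

In both cases $\mu$ denotes volume, normalized to total mass one. We identify functions on $\mathbb R^n/\mathbb G$ with invariant functions on $\mathbb R^n$. Logarithms are natural unless a base is given.

**Definition 1.** A **Fourier basis** of $X$ is a sequence $e_1,e_2,\ldots$ of smooth real functions that is an orthonormal basis of $\mathbf L_2(\mu)$ and satisfies $-\Delta e_i=\lambda_ie_i$. The eigenvalues may appear in any order. Its partial sums are
$$S_mf:=\sum_{i\le m}\langle f,e_i\rangle e_i .$$

If any series $\sum c_ie_i$ converges uniformly to $f$, then $c_i=\langle f,e_i\rangle$. It therefore suffices to study the sums $S_mf$.

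### 2.2 Smoothness and smoothing

A **modulus** is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $\mathbf C^\omega(X)$ for the set of real functions $f$ such that $|f(x)-f(y)|\le C_f\,\omega(\operatorname{dist}(x,y))$ for some constant $C_f$.

The next lemma contains everything our lower bound uses about the Laplacian.

**Lemma 2.** *There is a constant $C_0\ge2$, depending only on $X$, with the following property. For every Fourier basis and every $R\ge1$, there are weights $b_i\ge0$, vanishing when $\lambda_i>R^2$, such that:*

*(i) at most $C_0R^n$ of the weights are nonzero;*

*(ii) $\sum_ib_ie_i(x)^2\ge R^n/C_0$ for all $x$;*

*(iii) $b_ie_i(x)^2\le C_0R^{n-1}$ for all $i$ and $x$;*

*(iv) if $g$ is measurable and $|g|\le1$, then $T_Rg:=\sum_ib_i\langle g,e_i\rangle e_i$ is bounded by $C_0$ and is $C_0R$-Lipschitz.*

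*Proof.* See Appendix A. ∎

## 3 Uniform convergence: The exact threshold

**Theorem 3 (Threshold).** *Let $\mathbb G$ be a crystallographic group on $\mathbb R^n$, let $X=\mathbb R^n/\mathbb G$, and let $\omega$ be a modulus. The following are equivalent.*

*(i) $\omega(\delta)\log(1/\delta)\to0$ as $\delta\to0$.*

*(ii) There is a Fourier basis such that $S_mf\to f$ uniformly for every $f\in\mathbf C^\omega(X)$.*

*(iii) There are a Fourier basis and a set $E\subset X$ of positive measure such that $S_mf(x)$ converges for every $f\in\mathbf C^\omega(X)$ and every $x\in E$.*

*Proof.* Theorem 11 shows that (i) implies (ii). Clearly (ii) implies (iii). Theorem 10(b) shows that (iii) implies (i). ∎

Taking $\omega(\delta)=1/\log(1/\delta)$ near $0$ gives the following.

**Corollary 4.** *For every crystallographic group and every Fourier basis, some continuous invariant function is not the sum of any uniformly convergent series $\sum c_ie_i$.*

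**Remark 5.** The last assertion of [1, Theorem 7] thus fails for every group and every choice of basis. The argument given there concerns density of the span of the $e_i$, and density does hold. Indeed, the operators constructed in Appendix A satisfy $T_Rf\to f$ uniformly for every continuous invariant $f$. The coefficients of these approximants change with $R$, and Corollary 4 shows that this cannot be avoided. The statements of [1] about $\mathbf L_2$ are unaffected.

## 4 Lower bounds: Lebesgue constants and entropy

### 4.1 General systems

Let $u_1,\ldots,u_N$ be bounded, measurable, real functions on a finite measure space $(\Omega,\mu)$. No estimate below depends on their bounds. Define
$$K_m(x,y):=\sum_{i\le m}u_i(x)u_i(y),\qquad \ell_m(x):=\int|K_m(x,y)|\,\mu(dy),\qquad L_m:=\operatorname*{ess\,sup}_x\ell_m(x).$$
For an orthonormal system, $L_m$ is the **Lebesgue constant**. It is the norm of the $m$th partial sum operator on both $\mathbf L_\infty$ and $\mathbf L_1$.

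We measure overlap by
$$\mathcal H:=\int\sum_{i\le N}u_i^2\log\frac{w}{u_i^2}\,d\mu,\qquad\text{where }w:=\sum_{i\le N}u_i^2 .\tag{1}$$
Terms with $u_i(x)=0$ are zero. The integrand is $w(x)$ times the entropy of the probability vector $(u_i(x)^2/w(x))_{i\le N}$.

**Theorem 6 (Entropy bound).** *If $u_1,\ldots,u_N$ are orthonormal on a probability space, then*
$$\frac1N\sum_{m\le N}L_m\;\ge\;\frac{\mathcal H}{50N}\;\ge\;\frac1{50}\Bigl(\log N-\frac1N\sum_{i\le N}\int u_i^2\log u_i^2\,d\mu\Bigr).$$

*Proof.* See Appendix B. ∎

If $|u_i|\le M$ for all $i$, the mean Lebesgue constant is at least $\frac1{50}\log(N/M^2)$. For fixed $M$, this is the logarithmic growth found by Olevskii and Bochkarev. The bound stays logarithmic for $M$ as large as $N^{1/2-\varepsilon}$.

**Corollary 7 (Growth of orthonormal bases).** *Let $(u_i)$ be an orthonormal sequence on a probability space with $L:=\sup_mL_m<\infty$, for example an orthonormal Schauder basis of $\mathbf C[0,1]$. Then, for all $N$ and all $2<p\le\infty$,*
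$$\Bigl(\prod_{i\le N}\|u_i\|_p\Bigr)^{1/N}\;\ge\;\bigl(e^{-50L}N\bigr)^{1/2-1/p}.$$

*Proof.* Jensen's inequality for the probability measure $u_i^2\,d\mu$ gives
$$\Bigl(\frac12-\frac1p\Bigr)\int u_i^2\log u_i^2\,d\mu\le\log\|u_i\|_p .$$
Substitute this into Theorem 6. ∎

**Example 8 (Sharpness).** (a) The Franklin system is an orthonormal Schauder basis of $\mathbf C[0,1]$ with $\|u_i\|_p=O(i^{1/2-1/p})$, see [9]. The exponent in Corollary 7 is therefore optimal.

(b) Divide $[0,1]$ into $2^a$ equal intervals. On each, place a rescaled and normalized copy of the first $2^b$ Walsh–Paley functions, and list the copies one after another. Then $N=2^{a+b}$, $M^2=2^a$ and $L_m\le b+1$. So $\log(N/M^2)$ is the correct order over the whole range of $M$.

Pointwise divergence requires a version of Theorem 6 that survives restriction to a subset. Restriction destroys orthogonality, and the next bound does not assume it.

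**Proposition 9.** *For any $u_1,\ldots,u_N$ as above, with $N\ge2$,*
$$\mathcal H^2\;\le\;192\,N\lceil\log_2N\rceil\int w\,\max_{m\le N}\ell_m\,d\mu .$$

*Proof.* See Appendix B. ∎

### 4.2 Eigenfunctions

Given a Fourier basis, let $m(R)$ be the last index $i$ with $\lambda_i\le R^2$. Set
$$\Lambda_R(x):=\sup\bigl\{|S_mh(x)|\;\big|\;m\le m(R),\ |h|\le1,\ h\text{ is $R$-Lipschitz}\bigr\}.$$
This function is lower semicontinuous, and hence measurable.

**Theorem 10 (Divergence in every basis and order).** *Let $X$ be a crystallographic orbit space or a closed, connected Riemannian manifold. There are constants $C$ and $R_0$, depending only on $X$, such that every Fourier basis has the following properties.*

*(a) For all $R\ge R_0$ and $\varepsilon>0$,*
$$\mu\{x\mid\Lambda_R(x)\le\varepsilon\log R\}\le C\varepsilon .$$

*(b) Let $\omega$ be a modulus with $\limsup_{\delta\to0}\omega(\delta)\log(1/\delta)>0$. For almost every $x$, there is an $f\in\mathbf C^\omega(X)$ such that $S_mf(x)$ diverges.*

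*Proof.* See Appendix C. ∎

Part (a) with $\varepsilon=1/(2C)$ shows that $\max_{m\le m(R)}L_m\ge(\log R)/(2C)$. No Fourier basis is therefore a Schauder basis of $\mathbf C(X)$ or of $\mathbf L_1(X)$. This covers, for instance, every real orthonormal basis of spherical harmonics in every order.

## 5 Construction: Ordering frequencies by congruences

For a $\mathbb P$-orbit $O\subset\mathcal L$, let $V_O$ be the space of real $\mathbb G$-invariant functions whose frequencies lie in $O$. Its elements are eigenfunctions, since all $k\in O$ have the same length. Projection onto the frequencies in $O$ commutes with $\mathbb G$ and with complex conjugation. Hence $\mathbf L_2(\mathbb R^n/\mathbb G)$ is the orthogonal sum of the spaces $V_O$, some of which may be zero.

**Theorem 11.** *Let $\omega$ be a modulus with $\omega(\delta)\log(1/\delta)\to0$. There is an enumeration $O_1,O_2,\ldots$ of the $\mathbb P$-orbits in $\mathcal L$ with the following property. If a Fourier basis is formed by listing any orthonormal bases of $V_{O_1},V_{O_2},\ldots$ in turn, then $S_mf\to f$ uniformly for every $f\in\mathbf C^\omega(\mathbb R^n/\mathbb G)$.*

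*Proof.* See Appendix D. ∎

The order is built in four steps.

> **Ordering construction.**
> 1. Assign to each frequency its *level*: the least $a$ such that it has the same stabilizer as its residue modulo $2^a\mathcal L$.
> 2. Split each level into finitely many shifted lattices, and keep one from each $\mathbb P$-orbit of these.
> 3. Enumerate each shifted lattice recursively, by slices of lower rank.
> 4. Interleave these enumerations, starting a new one only when the errors of all earlier ones have become small.

**Example 12.** For the wallpaper group `p4`, the frequencies are the Gaussian integers up to scale, and $\mathbb P$ acts by powers of $\mathrm i=\sqrt{-1}$. The usual orbit representatives fill a quadrant, which has a corner. However, every nonzero orbit also contains exactly one point of the form $(1+\mathrm i)^az$ with $a\ge0$ and $z\equiv1\bmod(1+\mathrm i)^3$. For each $a$, these points form a full shifted lattice. Steps 1 and 2 produce such a decomposition for any group.

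## 6 Related work and additional references

**In machine learning.** The question comes from Adams and Orbanz [1]. Zhang, Ertekin, Orbanz and Adams [17] describe the decomposition by frequency orbits used in Section 5. Their explicit basis is uniformly bounded, so its failure to represent all continuous functions already follows from Olevskii's theorem.

**In the theory of orthogonal series.** The closest results are those of Olevskii [14, 15] and Bochkarev [3] on uniformly bounded systems. Kwapień and Szarek [11] and Szarek [16] extended them to biorthogonal systems and Besselian bases. We borrow from Bochkarev's averaging method the idea of studying the kernel, at all scales, as a function of the summation index. The new ingredient is to give each point its own parametrization of that index, and to pay for the mismatch between two points using the symmetry of the kernel. We know of no earlier proof of Theorem 6 or Corollary 7. Lemma 14 is an inequality of Gagliardo–Nirenberg type, and its proof uses Hedberg's splitting argument [6].

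**In Fourier analysis.** The Dini–Lipschitz test and its sharpness in the usual order are classical, as is the lacunary construction in Appendix C [19]. The survey [2] covers summation over cubes and balls. On orbit spaces of dimension at most two, Corollary 4 can also be deduced from Olevskii's theorem and Zygmund's uniform $\mathbf L_4$ bound on toral eigenfunctions [18]. No such bound holds on spheres, and our proof needs none. Orthonormal Schauder bases of trigonometric polynomials do exist if different eigenvalues may be mixed [13].

**On rearrangements.** Our order serves a whole smoothness class. This differs from Ul'yanov's problem, where the order may depend on the function [10]. It also differs from Kolmogorov's problem on almost everywhere convergence, for which see Lewko [12].

## 7 Some open problems

**One order for all moduli.** The order in Theorem 11 depends on $\omega$. On the circle, a single order serves all Dini–Lipschitz functions. We do not know whether this is possible for $n\ge2$.

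**Curved spaces.** On general manifolds, we prove only that the Dini–Lipschitz condition is necessary. The true threshold may be higher, even on the two-sphere.

**Growth in the number of terms.** Theorem 10 is stated in terms of frequency. Does every crystallographic Fourier basis satisfy $\limsup_m L_m/\log m>0$? By Theorem 6, a uniform bound on $\int e^2\log e^2\,d\mu$ for normalized toral eigenfunctions $e$ would suffice.

# Appendix

Appendix A constructs the smoothing operators. Appendix B proves the inequalities for general systems, and Appendix C applies them to eigenfunctions. Appendix D constructs the order.

## A Background: Smoothing operators

**Fact 13.** *Let $X$ be a closed, connected Riemannian $n$-manifold, and let $R\ge1$.*

*(a) [7] There is a $c_X>0$ such that $\sum_{\lambda_i\le R^2}e_i(x)^2=c_XR^n+O(R^{n-1})$, uniformly in $x$.*

*(b) [4] If $\chi$ is smooth and compactly supported, the operators $\chi(-\Delta/R^2)$ are bounded on $\mathbf L_\infty$, uniformly in $R$.*

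*(c) [8] If $h$ is a linear combination of eigenfunctions with $\lambda_i\le R^2$, then $\|\nabla h\|_\infty\le C_XR\|h\|_\infty$.*

The sum in (a) does not depend on the choice of basis.

*Proof of Lemma 2.* 1° *Manifolds.* Choose a smooth $\chi\ge0$, supported in $[-1,1]$ and equal to $1$ on $[0,1/4]$. Set $b_i:=\chi(\lambda_i/R^2)$.

Fact 13(a) gives (i) by integration. It gives (ii) for large $R$, and the constant eigenfunction gives (ii) for bounded $R$. It also gives (iii), because $e_i(x)^2$ is at most the jump of the sum at $\lambda_i$. Parts (b) and (c) give (iv).

2° *Orbit spaces.* Take a nonzero, smooth, radial function $\beta\ge0$, supported in the ball of radius $1/2$. Let $\psi$ be the square of its inverse Fourier transform, normalized to have integral one. Then $\psi$ is a radial Schwartz function with $\psi\ge0$ and $\psi(0)>0$. Its Fourier transform $\hat\psi$ is a positive multiple of $\beta*\beta$, so it is radial, nonnegative, and zero for $|k|\ge1$. Write $\psi_R(x):=R^n\psi(Rx)$.

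Each $e_i$ is periodic, and hence a linear combination of the functions $e^{\mathrm ik\cdot x}$ with $k\in\mathcal L$ and $|k|^2=\lambda_i$. Let $b_i$ be the common value of $\hat\psi(k/R)$ at these frequencies. Then $T_Rg=\psi_R*g$, which gives (iv). Counting lattice points in a ball gives (i).

The Fourier coefficients of $e_i$ have square sum one. Hence $e_i(x)^2$ is at most the number of lattice points on the sphere $|k|^2=\lambda_i$. The lattice points in the ball of radius $R$ lie on $O(R^{n-1})$ lines, and a line meets a sphere at most twice. This gives (iii).

Finally, compare the two continuous integral kernels of $T_R$:
$$\sum_ib_ie_i(x)e_i(y)=\operatorname{vol}(\Pi)\sum_{\phi\in\mathbb G}\psi_R(x-\phi y).$$
At $y=x$, the right side is at least $\operatorname{vol}(\Pi)\psi(0)R^n$. This gives (ii). ∎

## B Proofs I: The entropy bounds

### B.1 An inequality on an interval

For a Lipschitz function $F:[0,T]\to\mathbb R$, define the energy
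$$\mathcal E(F):=\iint_{0<s<t<T}\Bigl(\frac{F(t)-F(s)}{t-s}\Bigr)^2ds\,dt .$$

**Lemma 14.** $\displaystyle\mathcal E(F)\le24\int_0^T|F|\,\bigl(1+(F')^2\bigr)\,ds$.

*Proof.* The integrand is symmetric, so it suffices to bound its integral over those $(s,t)\in[0,T]^2$ with $|F(t)|\le|F(s)|$. Fix $s$ with $a:=|F(s)|>0$, and consider only such $t$.

1° *Distant points.* The range $|t-s|\ge a/3$ contributes at most
$$2\int_{a/3}^\infty\frac{4a^2}{r^2}\,dr=24a .$$

2° *Nearby points.* Set $G:=F|F|^{1/2}$. We have
$$a^{1/2}\,|F(t)-F(s)|\le2\,|G(t)-G(s)| .$$
If $F(s)$ and $F(t)$ have the same sign, this holds even without the factor $2$. Otherwise, the left side is at most $2a^{3/2}$, and $|G(t)-G(s)|\ge a^{3/2}$.

Let $M_+$ and $M_-$ be the right and left maximal functions of $G'$, extended by zero. The integrand is at most $4M_\pm(s)^2/a$ on the corresponding side of $s$. The range $|t-s|<a/3$ thus contributes at most $\frac43(M_+(s)^2+M_-(s)^2)$.

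3° The one-sided maximal inequality [5] states $\|M_\pm\|_2\le2\|G'\|_2$. Also, $(G')^2=\frac94|F|(F')^2$. Integrating over $s$ gives the claim, since $\frac43\cdot8\cdot\frac94=24$. ∎

### B.2 A parametrization for each point

Fix $x\in\Omega$, and set $K_0:=0$ and $t_m:=K_m(x,x)$. The intervals $J_i:=[t_{i-1},t_i]$ have length $u_i(x)^2$ and subdivide $[0,w(x)]$. For $y\in\Omega$, let $F_{xy}$ be the function on $[0,w(x)]$ that is linear on each $J_i$ and satisfies $F_{xy}(t_m)=K_m(x,y)$. It is well defined, since $u_i(x)=0$ implies $K_i(x,y)=K_{i-1}(x,y)$. For $s<t$,
$$F_{xy}(t)-F_{xy}(s)=\sum_{i:\,u_i(x)\ne0}\bigl|J_i\cap[s,t]\bigr|\,\frac{u_i(y)}{u_i(x)} .\tag{2}$$

We estimate the total energy
$$\mathbf E:=\iint\mathcal E(F_{xy})\,\mu(dx)\,\mu(dy)$$
from both sides. On a nondegenerate $J_i$, the slope of $F_{xy}$ is $u_i(y)/u_i(x)$, and $|F_{xy}|$ is convex. Therefore
$$\int_{J_i}|F_{xy}|\bigl(1+(F_{xy}')^2\bigr)\le\frac{|K_{i-1}(x,y)|+|K_i(x,y)|}2\,\bigl(u_i(x)^2+u_i(y)^2\bigr).$$
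The kernels are symmetric, so the terms with $u_i(x)^2$ and with $u_i(y)^2$ have the same double integral. Lemma 14 gives
$$\mathbf E\le24\sum_{i\le N}\int u_i^2\,(\ell_{i-1}+\ell_i)\,d\mu .\tag{3}$$

### B.3 Proof of Theorem 6

1° Fix $x$ with $T:=w(x)>0$. Sums below run over the nondegenerate intervals $J_i$. By (2) and orthonormality,
$$\int\bigl(F_{xy}(t)-F_{xy}(s)\bigr)^2\mu(dy)=\sum_i\frac{|J_i\cap[s,t]|^2}{|J_i|}.$$
Divide by $(t-s)^2$, and integrate the $i$th term only over $s<t_{i-1}$ and $t>t_i$. This yields
$$\int\mathcal E(F_{xy})\,\mu(dy)\ge\sum_i|J_i|\Bigl(\log\frac T{|J_i|}+\log\frac{t_i}T+\log\frac{T-t_{i-1}}T\Bigr).$$
By monotonicity, $\sum_i|J_i|\log(t_i/T)\ge\int_0^T\log(s/T)\,ds=-T$. The same bound holds for the sum of the last terms. Since $\int w\,d\mu=N$, integration over $x$ shows $\mathbf E\ge\mathcal H-2N$.

2° By (3), $\mathbf E\le48\sum_mL_m$. Each partial sum operator fixes $u_1$, so $L_m\ge1$. Hence $\mathcal H\le50\sum_mL_m$.

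3° Jensen's inequality gives $\int w\log w\,d\mu\ge N\log N$. Substituting this into (1) proves the second inequality. ∎

### B.4 Proof of Proposition 9

1° *A tree of index sets.* Split $\{1,\ldots,N\}$ into two intervals of nearly equal size, and repeat until only singletons remain. Let $I$ range over the intervals that are split, and call the two parts $I_-$ and $I_+$. Then
$$\sum_I|I|\le N\lceil\log_2N\rceil .$$
Write $w_I:=\sum_{i\in I}u_i^2$. Since $\log(1+z)\le\sqrt z$ for $z\ge0$, all $\alpha,\beta\ge0$ satisfy
$$(\alpha+\beta)\log(\alpha+\beta)-\alpha\log\alpha-\beta\log\beta\le2\sqrt{\alpha\beta}.$$
Apply this with $\alpha=w_{I_-}$ and $\beta=w_{I_+}$, and sum over $I$. The left sides telescope, and we obtain
$$\mathcal H\le2\sum_I\int\sqrt{w_{I_-}w_{I_+}}\,d\mu .\tag{4}$$

2° *Energy at one node.* Let $\mathcal E_I(x)$ be the contribution to $\int\mathcal E(F_{xy})\,\mu(dy)$ from the rectangle
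$$s\in\bigcup_{i\in I_-}J_i,\qquad t\in\bigcup_{i\in I_+}J_i .$$
These rectangles have disjoint interiors, so $\sum_I\int\mathcal E_I\,d\mu\le\mathbf E$.

Choose an orthonormal basis of the span of $\{u_i\mid i\in I\}$ in $\mathbf L_2(\mu)$. Let $\kappa_I$ be the sum of the squares of its elements, so that $\int\kappa_I\,d\mu\le|I|$. For $x$ outside a fixed null set, Cauchy–Schwarz gives
$$v(x)^2\le\kappa_I(x)\,\|v\|_2^2\qquad\text{for all }v=\sum_{i\in I}c_iu_i .$$
For $(s,t)$ in the rectangle, (2) shows that $v(y):=F_{xy}(t)-F_{xy}(s)$ has this form, and that $v(x)=t-s$. Divide by $(t-s)^2$ and integrate over the rectangle. Its area is $w_{I_-}(x)w_{I_+}(x)$, so
$$w_{I_-}(x)\,w_{I_+}(x)\le\kappa_I(x)\,\mathcal E_I(x).$$

3° By (4) and Cauchy–Schwarz,
$$\mathcal H^2\le4\Bigl(\sum_I\int\kappa_I\,d\mu\Bigr)\Bigl(\sum_I\int\mathcal E_I\,d\mu\Bigr)\le4N\lceil\log_2N\rceil\,\mathbf E .$$
Finally, (3) gives $\mathbf E\le48\int w\max_m\ell_m\,d\mu$. ∎

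## C Proofs II: Divergence

*Proof of Theorem 10(a).* Let $R\ge R_0:=C_0^4$ and $E:=\{\Lambda_R\le\varepsilon\log R\}$. We may assume $\mu(E)>0$. Let $u_1,\ldots,u_N$ be the functions $\sqrt{b_i}\,e_i$ with $b_i>0$, in the order inherited from the basis. By Lemma 2(i)–(iii), $2\le N\le C_0R^n$. We apply Proposition 9 on $E$, equipped with the restriction of $\mu$.

1° Each kernel of this system is the kernel of $S_mT_R$ for some $m\le m(R)$. Fix $x\in E$, and let $g$ be the sign of that kernel as a function of $y$. By Lemma 2(iv), $T_Rg/C_0$ is admissible in the definition of $\Lambda_R$. Hence
$$\max_m\ell_m(x)\le C_0\Lambda_R(x)\le C_0\,\varepsilon\log R .$$

2° Set $W:=\int_Ew\,d\mu$. Parts (ii) and (iii) of Lemma 2 show that $w\ge RC_0^{-2}u_i^2\ge\sqrt R\,u_i^2$ for each $i$. Therefore
$$W\ge\mu(E)R^n/C_0\qquad\text{and}\qquad\mathcal H\ge\tfrac12W\log R .$$

3° Proposition 9 now gives
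$$\tfrac14W^2\log^2R\le192\,N\lceil\log_2N\rceil\,W\,C_0\,\varepsilon\log R .$$
Since $N\lceil\log_2N\rceil=O(R^n\log R)$, we obtain $W=O(\varepsilon R^n)$, and so $\mu(E)=O(\varepsilon)$. All constants depend only on $X$. ∎

*Proof of Theorem 10(b).* 1° *Scales.* Choose $\gamma>0$ and an increasing sequence $R_j\to\infty$, with $R_1\ge R_0$, such that $a_j:=\omega(1/R_j)\ge\gamma/\log R_j$. Then $a_j\to0$ and $a_jR_j\to\infty$. Passing to a subsequence, we may assume
$$a_{j+1}\le a_j/2\qquad\text{and}\qquad a_{j+1}R_{j+1}\ge2a_jR_j .$$
By (a) and Fatou's lemma, the set where $\Lambda_{R_j}(x)/\log R_j\to0$ has measure at most $C\varepsilon$ for every $\varepsilon$. It is therefore null. Fix $x$ outside it. There are $R_j$-Lipschitz functions $h_j$ with $|h_j|\le1$ and
$$\limsup_{j\to\infty}\ a_j\sup_m|S_mh_j(x)|>0 .\tag{5}$$

2° *Candidates.* For $\sigma\in\{0,1\}^{\mathbb N}$, set $f_\sigma:=\sum_j\sigma_ja_jh_j$. The oscillation of $f_\sigma$ over distance $\delta$ is at most
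$$\delta\sum_{R_j\le1/\delta}a_jR_j+2\sum_{R_j>1/\delta}a_j\le6\,\omega(\delta).$$
Here each sum is at most twice its largest term, and we have used that $\omega(t)/t$ is nonincreasing. Thus $f_\sigma\in\mathbf C^\omega(X)$.

3° *Some candidate diverges.* Suppose $S_mf_\sigma(x)$ converges for every $\sigma$, and fix $\theta>0$. The closed sets
$$\bigl\{\sigma\ \big|\ |S_mf_\sigma(x)-S_Mf_\sigma(x)|\le\theta\text{ for all }m\ge M\bigr\},\qquad M\in\mathbb N,$$
cover $\{0,1\}^{\mathbb N}$. By Baire's theorem, one of them contains a cylinder. Compare two elements of that cylinder that differ only in a large coordinate $j$. This gives
$$a_j|S_mh_j(x)-S_Mh_j(x)|\le2\theta\qquad\text{for all }m\ge M.$$
Also, $a_j\max_{m\le M}|S_mh_j(x)|\to0$, because $a_j\to0$ and $|h_j|\le1$. The left side of (5) is hence at most $2\theta$. Since $\theta$ was arbitrary, this is a contradiction. ∎

## D Proofs III: The order

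Throughout this section, $\omega(\delta)\log(1/\delta)\to0$. Constants $c,C>0$ may depend on $\mathbb G$ and $\omega$, and may change from line to line.

### D.1 Tools: Sets of frequencies

Let $\mathcal K$ consist of all functions that are periodic under the shifts of $\mathbb G$ and satisfy
$$|f|\le1\qquad\text{and}\qquad|f(x)-f(y)|\le\omega(|x-y|).$$
For $A\subset\mathcal L$, let $Q_A$ be the orthogonal projection of periodic functions onto the frequencies in $A$. Write $\|A\|$ for its norm on $\mathbf L_\infty$, and define
$$\nu(A):=\sup_{f\in\mathcal K}\|Q_Af\|_\infty,\qquad d(A):=\max\Bigl\{1,\inf_{k\in A}|k|\Bigr\}.$$
These quantities may be infinite. We use three elementary properties.

- The function $\nu$ is subadditive over finite disjoint unions. It satisfies $\nu(gA)=\nu(A)$ for $g\in\mathbb P$, because $\mathcal K$ is $\mathbb P$-invariant.
- Sums and products of indicator functions correspond to sums and products of projections.
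- If $A$ is a coset of a subgroup of $\mathcal L$, then $\|A\|\le1$. Up to modulation, $Q_A$ is an average of shifts.

Let $\psi$ be as in Appendix A. Since $\omega(|z|/r)\le(1+|z|)\,\omega(1/r)$, every $f\in\mathcal K$ satisfies $\|f-\psi_r*f\|_\infty\le C\omega(1/r)$. If $r=d(A)>1$, then $Q_A(\psi_r*f)=0$. If $d(A)=1$, we use $\nu(A)\le\|A\|$ instead. In either case,
$$\nu(A)\le C\,\|A\|\;\omega\bigl(1/d(A)\bigr).\tag{6}$$
The hypothesis on $\omega$ enters through the function
$$\eta(r):=\sup_{s\ge r}\ \omega(1/s)\log(2s),\qquad r\ge1 .$$
It is finite and nonincreasing, and tends to $\eta(\infty):=0$.

Let $\Gamma$ be either $\mathbb P$ or the trivial group $1$. An *enumeration* of a $\Gamma$-invariant set $A$ lists each of its $\Gamma$-orbits once. Its *remainders* $A_0=A,A_1,A_2,\ldots$ are obtained by deleting these orbits in turn, and are empty once the list ends. Define
$$\nu_\Gamma(A):=\inf\Bigl\{\sup_{j\ge0}\nu(A_j)\ \Big|\ \text{enumerations with }\nu(A_j)\to0\Bigr\},$$
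with $\inf\varnothing=\infty$. Our goal is to show that $\nu_{\mathbb P}(\mathcal L)<\infty$.

**Lemma 15 (Interleaving).** *Let $A$ be the disjoint union of $\Gamma$-invariant sets $A^1,A^2,\ldots$, some of which may be empty. Suppose the numbers*
$$\varepsilon_a:=\nu_\Gamma(A^a)+\nu\Bigl(\bigcup_{b>a}A^b\Bigr)$$
*are finite and tend to zero. Then $\nu_\Gamma(A)\le\sup_a\varepsilon_a$.*

*Proof.* Fix $\theta>0$. For each $a$, choose an enumeration of $A^a$ along whose remainders $\nu$ is at most $\nu_\Gamma(A^a)+\theta/a$ and tends to zero.

We enumerate $A$ in stages. In stage $a$, continue the enumerations of $A^1,\ldots,A^a$, one after the other. Advance each by finitely many steps, and by at least one unless it has ended, until its current remainder and all later ones have $\nu\le\theta/a^2$. Every orbit is eventually listed.

At any time during stage $a$, the remainder of $A$ consists of three parts:

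- remainders of $A^1,\ldots,A^{a-1}$, which together contribute at most $2\theta/a$ to $\nu$;
- a remainder of $A^a$;
- the union of all later sets.

Hence $\nu\le\varepsilon_a+3\theta/a$ throughout stage $a$. This bound tends to zero, and $\theta$ was arbitrary. ∎

### D.2 Shifted lattices

**Lemma 16.** *For each subgroup $M\subset\mathcal L$, there is a constant $C_M$ such that every set $B=k+qM$, with $k\in\mathcal L$ and $q$ a positive integer, satisfies*
$$\nu_1(B)\le C_M\,\eta(d(B)).$$

*Proof.* We use induction on the rank of $M$. Constants may depend on $M$, but not on $k$ or $q$. For rank zero, $B$ is a point, and (6) applies.

1° *Slices.* Write $M=M'\oplus\mathbb Zv$, and choose $z\in\mathbb R^n$ orthogonal to $M'$ with $z\cdot v=1$. After adding a multiple of $qv$ to $k$, we may assume $|z\cdot k|\le q/2$. The slices
$$B^{(j)}:=k+jqv+qM',\qquad j\in\mathbb Z,$$
partition $B$. Each $\xi\in B^{(j)}$ satisfies $|z\cdot\xi|\ge|j|/2$. Therefore $d(B^{(j)})\ge\max\{d(B),c|j|\}$. By induction, $\nu_1(B^{(j)})$ is at most $C_{M'}\eta(d(B))$, and tends to zero as $|j|\to\infty$.

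2° *Tails.* List the slices in the order $j=0,1,-1,2,-2,\ldots$. The first $a$ indices form an interval $J$ of integers. The projection of $f$ onto these slices is
$$x\mapsto\frac1{2\pi}\int_0^{2\pi}\Bigl(\sum_{j\in J}e^{-\mathrm ijt}\Bigr)\,e^{-\mathrm it\,z\cdot k/q}\,(Q_Bf)(x+tz/q)\,dt,$$
as one checks on each frequency. The sum in parentheses is a Dirichlet kernel, whose $\mathbf L_1$ norm is at most $C\log(2a)$. The union $D_a$ of the remaining slices thus satisfies
$$\|D_a\|\le C\log(2a)\qquad\text{and}\qquad d(D_a)\ge\max\{d(B),ca\}.$$
By (6), $\nu(D_a)\le C\eta(d(D_a))$. This is at most $C\eta(d(B))$, and tends to zero as $a\to\infty$. Lemma 15 completes the induction. ∎

### D.3 Proof of Theorem 11

1° *Levels.* For $k\in\mathcal L$ and $a\ge0$, define
$$\mathbb P_k:=\{g\in\mathbb P\mid gk=k\},\qquad\mathbb P_{k,a}:=\{g\in\mathbb P\mid gk-k\in2^a\mathcal L\}.$$
The groups $\mathbb P_{k,a}$ decrease with $a$, and eventually equal $\mathbb P_k$. The level of $k$ is the least $a$ for which equality holds. Let $Z_a$ be the set of frequencies of level $a$, and $Z_{>a}$ the set of those of higher level. Both are $\mathbb P$-invariant.

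The indicator that $k$ has level at most $a$ is
$$\prod_{g\in\mathbb P}\Bigl(1-\mathbf 1\{gk-k\in2^a\mathcal L\}+\mathbf 1\{gk=k\}\Bigr).$$
Each condition in braces defines a subgroup of $\mathcal L$. The corresponding projection therefore has norm at most $3^{|\mathbb P|}$.

If $k\in Z_{>a}$, then some $gk-k$ is a nonzero element of $2^a\mathcal L$, so $|k|\ge c2^a$. We conclude that, uniformly in $a$,
$$\|Z_a\|,\ \|Z_{>a}\|\le C\qquad\text{and}\qquad d(Z_a),\ d(Z_{>a})\ge c2^a .\tag{7}$$

2° *Residue classes within a level.* Let $k\in Z_a$, and let $M\subset\mathcal L$ be the subgroup of frequencies fixed by $\mathbb P_k$. We claim that
$$B:=Z_a\cap(k+2^a\mathcal L)\quad\text{equals}\quad k+2^aM .$$
Consider $k'\in k+2^a\mathcal L$. Then $\mathbb P_{k',b}=\mathbb P_{k,b}$ for all $b\le a$, and in particular $\mathbb P_{k'}\subset\mathbb P_{k',a}=\mathbb P_k$. Hence $k'$ has level $a$ exactly when $\mathbb P_{k'}=\mathbb P_k$. That holds exactly when $\mathbb P_k$ fixes $(k'-k)/2^a$, which proves the claim.

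Elements of $\mathbb P_k$ fix $B$ pointwise. All other elements of $\mathbb P$ move $B$ into a different residue class modulo $2^a\mathcal L$. So $\mathbb PB$ is a disjoint union of at most $|\mathbb P|$ images of $B$, and $B$ contains exactly one point of each orbit in $\mathbb PB$.

An enumeration of the points of $B$ thus enumerates the orbits in $\mathbb PB$. Each remainder is a disjoint union of images of a remainder of $B$. Only finitely many subgroups $M$ occur, so Lemma 16 gives
$$\nu_{\mathbb P}(\mathbb PB)\le|\mathbb P|\,\nu_1(B)\le C\,\eta(d(Z_a)).\tag{8}$$

3° *Assembling one level.* Fix $a$ with $Z_a\ne\varnothing$. We combine the residue classes one binary digit at a time, as in the Walsh–Paley order. For $0\le b\le a$ and $k\in Z_a$, set
$$U_b(k):=Z_a\cap(\mathbb Pk+2^b\mathcal L).$$
For fixed $b$, the distinct sets of this form are $\mathbb P$-invariant and partition $Z_a$. We have $U_0(k)=Z_a$, while $U_a(k)$ is the set $\mathbb PB$ in (8). For $b<a$, each $U_b(k)$ is a disjoint union of at most $2^n$ sets $U_{b+1}(k')$.

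Since $\|U_b(k)\|\le|\mathbb P|\,\|Z_a\|$, the bounds (6) and (7) give $\nu(U_b(k))\le C\omega(1/d(Z_a))$. Lemma 15 therefore shows
$$\max_k\nu_{\mathbb P}(U_b(k))\le\max_k\nu_{\mathbb P}(U_{b+1}(k))+2^nC\,\omega\bigl(1/d(Z_a)\bigr).$$
Iterate this inequality, starting from (8). By (7), $a\le C\log(2d(Z_a))$, so
$$\nu_{\mathbb P}(Z_a)\le C\eta(d(Z_a))+Ca\,\omega\bigl(1/d(Z_a)\bigr)\le C\eta(d(Z_a)).$$

4° *Assembling all levels.* By step 3°, the numbers $\nu_{\mathbb P}(Z_a)$ are finite and tend to zero. By (6) and (7), so do the numbers $\nu(Z_{>a})$. Lemma 15 yields an enumeration $O_1,O_2,\ldots$ of the orbits in $\mathcal L$ whose remainders satisfy $\nu(A_j)\to0$.

5° *Partial sums.* Let $f\in\mathbf C^\omega(\mathbb R^n/\mathbb G)$. After scaling, $f\in\mathcal K$. Suppose $e_m\in V_{O_{j+1}}$. Then
$$f-S_mf=Q_{A_j}f-p,$$
where $p$ is the orthogonal projection of $Q_{A_j}f$ onto a subspace of $V_{O_{j+1}}$. The function $p$ has at most $|\mathbb P|$ frequencies, so
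$$\|p\|_\infty\le|\mathbb P|^{1/2}\|p\|_2\le|\mathbb P|^{1/2}\,\nu(A_j).$$
Hence $\|f-S_mf\|_\infty\le(1+|\mathbb P|^{1/2})\,\nu(A_j)$. Each $V_O$ is finite-dimensional, so $j\to\infty$ as $m\to\infty$, and the right side tends to zero. ∎
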